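# EPI/HYPO–CONVERGENCE: MOSCO CONVERGENCE AND PERTURBATION SPACES NOT CONTAINING $\ell^1$

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $X$ be any Banach space and let $Y$ be a Banach space containing no copy of $\ell^1$. We show that Mosco convergence of closed proper convex functions on $X\times Y$ implies epi/hypo-convergence of their Lagrangians, with the upper closure taken in the weak\* topology, provided the limit satisfies a Slater-type qualification. The qualification is automatic for reflexive $Y$. If $Y$ contains $\ell^1$, the implication fails at every qualified limit. The qualification cannot be omitted for any nonreflexive $Y$, and it is necessary when $X$ is reflexive and $Y=c_0$. For separable $Y$, and under a boundedness condition, Mosco convergence is necessary as well.

*Mathematics Subject Classification.* 49J45, 90C25, 46B20.

*Key words and phrases.* Mosco convergence, slice convergence, epi/hypo-convergence, Lagrangians, spaces not containing $\ell^1$, convex programming.

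## • Introduction

In convex duality theory, a minimization problem on a Banach space $X$ is written as $\inf_x F(x,0)$, where $F$ is a convex function on $X\times Y$ and $Y$ is a space of perturbations. Solutions and multipliers are studied together through the Lagrangian
$$K(x,y^*)=\inf_{y\in Y}\{F(x,y)-\langle y,y^*\rangle\},$$
of which $F$ is the convex parent. When $F$ is approximated by functions $F_n$, one wants their Lagrangians $K_n$ to epi/hypo-converge to $K$ in the sense of Attouch and Wets [2]. The question is how strong a convergence of the parents this requires.

For reflexive $X$ and $Y$, Azé, Attouch and Wets [3] showed that the answer is Mosco convergence. In nonreflexive spaces Mosco convergence is not preserved by duality (Beer and Borwein [6]), and Bagh [4, Theorem 1.4] obtained epi/hypo-convergence there from the stronger hypothesis of slice convergence. Eberhard and Wenczel [12] studied saddle points under the still stronger epi-distance convergence, and Deride and Royset [11] treat nonconvex parents in finite dimensions. For subdifferentials and full conjugates, Zagrodny [18] and Correa, Pérez-Aros and Santander [10] dispense with slice convergence in weakly compactly generated spaces. They assume a uniform bound on the approximating functions and obtain weak\* convergent dual sequences, whereas Bagh's conclusion calls for norm convergent ones.

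Slice convergence is a real restriction. It can fail when a linear program with countably many constraints is approximated by keeping its first $n$ constraints (Section 3). In this paper we determine the perturbation spaces for which Mosco convergence can take its place. We call $F$ *qualified* if it satisfies Slater's condition up to a weakly compact set; the precise definition is given below. For every Banach space $X$ we prove the following.

1. If $F$ is qualified, then Mosco convergence $F_n\to F$ always implies epi/hypo-convergence of the Lagrangians if and only if $Y$ contains no copy of $\ell^1$ (Theorems 1.5 and 2.1).
2. The implication holds for all $F$, qualified or not, if and only if $Y$ is reflexive (Theorem 2.3).

The positive results concern the whole sequence. They need no separability and no uniform bound on the $F_n$. They cover $Y=c_0$, the compact operators on a Hilbert space and all other Asplund spaces, as well as non-Asplund spaces such as the James tree space. For $Y=C[0,1]$ or $L^\infty[0,1]$, on the other hand, statement 1 shows that Bagh's hypothesis cannot be replaced by Mosco convergence.

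The qualification is necessary when $X$ is reflexive, $Y$ is separable and $Y^*$ has the Schur property (Theorem 2.4). Mosco convergence itself is necessary when the unit ball of $Y^*$ is weak\* sequentially compact and a boundedness condition holds (Theorem 2.5).

The proof draws on two known ideas. The first is that differences of terms of a weakly Cauchy sequence are weakly null. This lies behind a theorem of Ørno [15] on linear functionals. Borwein and Vanderwerff [8] extended that theorem to convex functions converging to a continuous affine limit, and theirs is the closest precedent known to us. The second idea is that of small combinations of slices, due to Bourgain [9] and to Ghoussoub, Godefroy, Maurey and Schachermayer [13]. We use them to find multipliers that serve all approximating sequences at once. This use was suggested by the existence of a smallest norming subspace for spaces not containing $\ell^1$; see Godefroy and Kalton [14].

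## • Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces with closed unit balls $B_X$ and $B_Y$, and $\|(x,y)\|=\|x\|+\|y\|$. The letters $s$, $w$, $w^*$ denote the norm, weak and weak\* topologies, and an unmarked arrow denotes norm convergence. We write $Y\not\supset\ell^1$ if no subspace of $Y$ is isomorphic to $\ell^1$.

We fix a topology $\tau$ on $X$. The main case, and the one described in the Introduction, is $\tau=w$. We also allow $\tau=s$, and $\tau=w^*$ if $X$ is the dual of a Banach space. In each case $\tau$-convergent sequences are bounded.

Let $\mathcal E(X\times Y)$ be the set of proper, convex, norm lower semicontinuous (lsc) functions on $X\times Y$. The functions $F$ and $F_n$ always belong to this set. Put
$$\overline K(x,y^*)=\inf_{y}\{F(x,y)-\langle y,y^*\rangle\},\qquad \underline K(x,y^*)=\sup_{x^*}\{\langle x,x^*\rangle-F^*(x^*,y^*)\}.$$
A *Lagrangian* of $F$ is a convex-concave function $K$ with $\underline K\le K\le\overline K$. We define $\underline K_n$, $K_n$, $\overline K_n$ from $F_n$ in the same way. The two limits considered in [4] are
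$$K^+(x,y^*)=e_s/h_{w^*}\text{-ls}\,\overline K_n(x,y^*)=\sup_{y_n^*\xrightarrow{w^*}y^*}\ \inf_{x_n\to x}\ \limsup_n\overline K_n(x_n,y_n^*),$$
$$K^-(x,y^*)=h_s/e_{\tau}\text{-li}\,\underline K_n(x,y^*)=\inf_{x_n\xrightarrow{\tau}x}\ \sup_{y_n^*\to y^*}\ \liminf_n\underline K_n(x_n,y_n^*).$$

The function $K^+$ is convex in $x$, so its extended lower closure $\underline{\mathrm{cl}}_sK^+$ is the supremum of its continuous affine minorants in $x$. Similarly $K^-$ is concave in $y^*$, and $\overline{\mathrm{cl}}_{w^*}K^-$ is the infimum of its weak\* continuous affine majorants in $y^*$. Note that $\underline{\mathrm{cl}}_s\overline K=\underline K$. We say that $K_n$ *epi/hypo-converges* to $K$ if
$$\text{(E1)}\quad \underline{\mathrm{cl}}_sK^+\le\underline K,\qquad\qquad \text{(E2)}\quad \overline{\mathrm{cl}}_{w^*}K^-\ge\overline K .$$
By the Fenchel–Moreau theorem, $\beta-\langle y,\cdot\rangle$ majorizes $\overline K(x,\cdot)$ exactly when $\beta\ge F(x,y)$. Hence (E2) is equivalent to
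$$F(x,y)\le\sup_{y^*}\{K^-(x,y^*)+\langle y,y^*\rangle\}\quad\text{for all }(x,y).\tag{0.1}$$

We say that $F_n$ *$\tau$-Mosco converges* to $F$ if the following hold at every $(x,y)$:

(M1) there are $(x_n,y_n)\to(x,y)$ with $\limsup_nF_n(x_n,y_n)\le F(x,y)$;

(M2) $\liminf_nF_n(x_n,y_n)\ge F(x,y)$ whenever $x_n\xrightarrow{\tau}x$ and $y_n\xrightarrow{w}y$.

For $\tau=w$ this is ordinary Mosco convergence. Condition (M2) also applies along subsequences, since the missing terms can be taken equal to $(x,y)$.

We need three known results. The first shows that slice convergence implies Mosco convergence, and the third is a form of the Hahn–Banach sandwich theorem.

**Theorem 0.1.** [1], [5, Ch. 8] *The sequence $F_n$ slice converges to $F$ if and only if (M1) holds both for $F_n,F$ and for $F_n^*,F^*$.*

**Theorem 0.2.** [17] *Every bounded sequence in a Banach space has a subsequence that is either weakly Cauchy or equivalent to the unit vector basis of $\ell^1$.*

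**Theorem 0.3.** *Let $G\in\mathcal E(X\times Y)$ and $\lambda,\mu\ge0$, and suppose that $G(u,v)\ge\alpha-\lambda\|u-x\|-\mu\|v-y\|$ for all $(u,v)$. Then there are $x^*,y^*$ with $\|x^*\|\le\lambda$ and $\|y^*\|\le\mu$ such that*
$$G(u,v)\ge\alpha+\langle u-x,x^*\rangle+\langle v-y,y^*\rangle\quad\text{for all }(u,v).$$

REMARK. The argument of [4, Theorem 1.4] proves that slice convergence implies (E1) and (E2) with $\tau=w$, and this is what we mean by Bagh's theorem. The printed statement has $\tau=w^*$ and the norm closure in (E2). Each of these can fail for a constant sequence.

For the first, take $X=\ell^1=c_0^*$, $Y=\{0\}$ and $F(x)=\sum_ix_i$. Then $K^-\equiv-\infty$ for $\tau=w^*$. For the second, let $F$ be the indicator function of
$$\Big\{(x,y)\in\mathbb R\times c_0:\ \sum_i2^{-i}|y_i-1|\le x\Big\}.$$
Then $\overline K(0,\cdot)\equiv+\infty$, while the points $(2^{-n},e_1+\dots+e_n)$ show that $K^-(0,y^*)\le\|y^*\|$. For reflexive $Y$ the norm and weak\* closures coincide.

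Finally, we call $F$ *qualified* if there are a convex, sequentially $\tau\times w$-compact set $W\subset X\times Y$ and numbers $\delta>0$, $M\in\mathbb R$ such that
$$\forall y\in\delta B_Y\quad\exists (u,v)\in W\quad\text{with}\quad F(u,v+y)\le M.\tag{Q}$$
When $W$ is a single point, this is Slater's condition.

## 1. Continuity results

The difficulty in proving (E2) is that (M2) concerns only weakly convergent sequences in $Y$, while $K^-$ is affected by all bounded ones. To make this precise, define
$$\Theta(x,y^*)=\inf\Big\{\liminf_n\,[F_n(x_n,y_n)-\langle y_n,y^*\rangle]\ :\ x_n\xrightarrow{\tau}x,\ (y_n)\text{ bounded}\Big\}.$$
As with (M2), this lower bound also applies along subsequences. We first prove four lemmas. Part (ii) of the first is [4, Lemma 1.1].

**Lemma 1.1.** (i) *We always have $K^-\le\Theta$.*

(ii) *If (M1) holds, then $K^+\le\overline K$, and hence (E1) holds.*

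*Proof.* We use
$$\underline K_n(x_n,y_n^*)\le\overline K_n(x_n,y_n^*)\le F_n(x_n,y_n)-\langle y_n,y_n^*\rangle.$$
If $(y_n)$ is bounded and $y_n^*\to y^*$, then $\langle y_n,y_n^*-y^*\rangle\to0$. This gives (i).

If $(x_n,y_n)\to(x,y)$ is given by (M1) and $y_n^*\xrightarrow{w^*}y^*$, the upper limit of the right side is at most $F(x,y)-\langle y,y^*\rangle$. Taking the infimum over $y$ gives (ii). $\square$

**Lemma 1.2.** *Suppose that $a_n\to a$ in $X$, that $(b_n)$ is bounded in $Y$, and that $\limsup_nF_n(a_n,b_n)<+\infty$. Let $y^*$ satisfy $\Theta(a,y^*)>-\infty$. Then:*

(i) *for every $\varepsilon>0$ there is $L>0$ such that, for all large $n$ and all $(u,v)$,*
$$F_n(u,v)\ge\langle v,y^*\rangle-\varepsilon\|v\|-L(1+\|u\|);$$

(ii) *$K^-(x,y^*)=\Theta(x,y^*)$ for every $x\in X$.*

*Proof.* Subtracting $\langle v,y^*\rangle$ from each $F_n(u,v)$, we may assume that $y^*=0$. Choose $M>0$ such that $\Theta(a,0)>-M$ and $F_n(a_n,b_n)\le M$ for large $n$.

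If (i) fails, there are $n_1<n_2<\cdots$ and points $(u_k,v_k)$ with
$$F_{n_k}(u_k,v_k)<-d_k,\qquad d_k=\varepsilon\|v_k\|+k(1+\|u_k\|).$$
Let $t_k=2M/d_k$. Then $t_k\to0$, $t_k\|u_k\|\to0$ and $t_k\|v_k\|\le2M/\varepsilon$. So the points
$$(1-t_k)(a_{n_k},b_{n_k})+t_k(u_k,v_k)$$
are bounded, and their first coordinates tend to $a$. By convexity, the value of $F_{n_k}$ at the $k$th point is at most $M-2M$ for large $k$. This contradicts $\Theta(a,0)>-M$.

To prove (ii), fix a real $\alpha<\Theta(x,0)$, a sequence $x_n\xrightarrow{\tau}x$ and $\varepsilon>0$. We claim that for some $\eta>0$ and all large $n$,
$$F_n(u,v)+2\varepsilon\|v\|\ge\alpha\quad\text{whenever }\|u-x_n\|\le\eta,\ v\in Y.\tag{1.1}$$
Otherwise there are $n_1<n_2<\cdots$ and $(u_k,v_k)$ with $\|u_k-x_{n_k}\|\le1/k$ and $F_{n_k}(u_k,v_k)+2\varepsilon\|v_k\|<\alpha$. Then $u_k\xrightarrow{\tau}x$. By (i), $\varepsilon\|v_k\|\le\alpha+L(1+\|u_k\|)$ for large $k$, so $(v_k)$ is bounded. This gives $\Theta(x,0)\le\alpha$, a contradiction.

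Use (1.1) for $\|u-x_n\|\le\eta$ and (i) for $\|u-x_n\|>\eta$. We find $\lambda>0$ such that, for large $n$,
$$F_n(u,v)\ge\alpha-\lambda\|u-x_n\|-2\varepsilon\|v\|\quad\text{for all }(u,v).$$
Theorem 0.3 provides $u_n^*$ and $v_n^*$ with $\|v_n^*\|\le2\varepsilon$ and $F_n^*(u_n^*,v_n^*)\le\langle x_n,u_n^*\rangle-\alpha$. Thus $\underline K_n(x_n,v_n^*)\ge\alpha$.

Since $\varepsilon$ is arbitrary, a diagonal choice gives $y_n^*\to0$ with $\underline K_n(x_n,y_n^*)\ge\alpha$ for large $n$. Hence $K^-(x,0)\ge\Theta(x,0)$. Lemma 1.1(i) gives the reverse inequality. $\square$

Let $Z$ be a Banach space and let $P\subset Z^*$ be nonempty, convex and weak\* compact. A *weak\* slice* of $P$ is a set
$$S(z,\eta)=\Big\{\psi\in P:\ \psi(z)>\max_{\chi\in P}\chi(z)-\eta\Big\},\qquad z\in Z,\ \eta>0.$$
Call $\phi\in P$ *regular* if every norm ball of positive radius about $\phi$ contains a convex combination $\sum_i\lambda_iS_i$ of weak\* slices of $P$. The next lemma belongs to the theory developed in [9] and [13]. We include a proof of the form that we need.

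**Lemma 1.3.** *If $Z\not\supset\ell^1$, then the regular points are weak\* dense in $P$.*

*Proof.* Let $\mathcal O$ be the family of nonempty, convex, relatively weak\* open subsets of $P$.

Step 1: For $O\in\mathcal O$ and $\varepsilon>0$, there are $O_1,\dots,O_N\in\mathcal O$ contained in $O$ such that $N^{-1}\sum_iO_i$ has norm diameter at most $\varepsilon$.

Suppose not. We construct sets $O_\sigma\in\mathcal O$, indexed by finite sequences of signs, starting from $O_\emptyset=O$. Given the sets with $\sigma\in\{\pm1\}^{n-1}$, their average has diameter greater than $\varepsilon$. So there are a unit vector $z_n\in Z$ and points $\psi_\sigma^\pm\in O_\sigma$ with
$$2^{-(n-1)}\sum_\sigma(\psi_\sigma^+-\psi_\sigma^-)(z_n)>\varepsilon.$$
Put $O_{\sigma,\pm1}=\{\psi\in O_\sigma:|\psi(z_n)-\psi_\sigma^\pm(z_n)|<\varepsilon/4\}$.

For each $\sigma\in\{\pm1\}^m$ choose $\psi_\sigma\in O_\sigma$. Let $\mu_m$ be the uniform probability on the $2^m$ points $((\sigma,1,1,\dots),\psi_\sigma)$ of the compact space $\{\pm1\}^{\mathbb N}\times P$. For $j,n\le m$,
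$$\int\sigma_n\,\psi(z_n)\,d\mu_m(\sigma,\psi)\ge\frac\varepsilon4,\qquad\int\sigma_j\sigma_n\,d\mu_m=\delta_{jn}.$$
The integrands are continuous, so a weak\* cluster point $\mu$ of $(\mu_m)$ satisfies these relations for all $j$ and $n$.

By Theorem 0.2, a subsequence of $(z_n)$ is weakly Cauchy. Along it, the functions $(\sigma,\psi)\mapsto\psi(z_n)$ converge pointwise and boundedly, hence in $L^2(\mu)$. The orthonormal sequence $(\sigma_n)$ is weakly null in $L^2(\mu)$. So $\int\sigma_n\psi(z_n)\,d\mu\to0$ along the subsequence, a contradiction.

Step 2: Every $O\in\mathcal O$ contains a convex combination of weak\* slices.

By the Krein–Milman theorem, $O$ contains a convex combination $\psi=\sum_i\lambda_i\psi_i$ of extreme points of $P$. Take a convex weak\* neighborhood $U$ of $0$ with $(\psi+U)\cap P\subset O$. By Choquet's lemma, the weak\* slices containing an extreme point form a neighborhood base at that point in $P$. Choose slices $S_i\subset\psi_i+U$. Then $\sum_i\lambda_iS_i\subset O$.

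Step 3: Every $O\in\mathcal O$ contains a regular point.

Choose $A_0\in\mathcal O$ whose weak\* closure lies in $O$. We define convex combinations $A_0\supset A_1\supset\cdots$ of members of $\mathcal O$. If $A_{j-1}=\sum_i\lambda_iO_i$, replace each $O_i$ by the average given by Step 1 for $\varepsilon=1/j$, and call the result $A_j$. Then $\operatorname{diam}A_j\le1/j$, and $A_j\subset A_{j-1}$ because the $O_i$ are convex.

The norm closures of the $A_j$ have a common point $\phi$, which lies in $O$. Each $A_j$ is contained in the closed ball of radius $1/j$ about $\phi$. By Step 2, $\phi$ is regular. $\square$

**Lemma 1.4.** *Let $p$ be a continuous sublinear function on a Banach space $Z$, and let $\phi$ be a regular point of $P=\{\psi\in Z^*:\psi\le p\}$. Let $(q_m)$ be a bounded sequence in $Z$ such that*
$$p(z)\le1+\liminf_mp(z-q_m)\quad\text{for all }z\in Z.\tag{1.2}$$
*Then $\limsup_m\phi(q_m)\le1$.*

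*Proof.* Recall that $p(z)=\max_{\psi\in P}\psi(z)$. Let $M=\sup\{|\psi(q_m)|:\psi\in P,\ m\in\mathbb N\}$. Given a slice $S(z,\eta)$, take $\lambda>2M/\eta$ and choose $\psi_m\in P$ with $\psi_m(\lambda z-q_m)=p(\lambda z-q_m)$. Then $\lambda\psi_m(z)\ge\lambda p(z)-2M$, so $\psi_m\in S(z,\eta)$. Moreover
$$\psi_m(q_m)=\psi_m(\lambda z)-p(\lambda z-q_m)\le p(\lambda z)-p(\lambda z-q_m),$$
and (1.2) gives $\limsup_m\psi_m(q_m)\le1$.

So every weak\* slice contains a sequence $(\psi_m)$ with $\limsup_m\psi_m(q_m)\le1$. The same is then true of every convex combination of slices, and hence of the ball of radius $\varepsilon$ about $\phi$. Therefore $\limsup_m\phi(q_m)\le1+\varepsilon\sup_m\|q_m\|$ for every $\varepsilon>0$. $\square$

**Theorem 1.5.** *Let $X$ be any Banach space, let $Y\not\supset\ell^1$, and let $F\in\mathcal E(X\times Y)$ be qualified. If $F_n$ $\tau$-Mosco converges to $F$, then*
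$$\underline{\mathrm{cl}}_s(e_s/h_{w^*}\text{-ls}\,\overline K_n)\le\underline K\qquad\text{and}\qquad\overline{\mathrm{cl}}_{w^*}(h_s/e_\tau\text{-li}\,\underline K_n)\ge\overline K.$$
*More precisely, for every $(x,y)$ and every real $\alpha<F(x,y)$ there is $y^*\in Y^*$, independent of the sequence $(F_n)$, such that*
$$K^-(x,y^*)+\langle y,y^*\rangle\ge\alpha.\tag{1.3}$$

*Proof.* By Lemma 1.1(ii) and (0.1), it is enough to prove (1.3). Fix $x,y,\alpha$ and a point $(a,b)\in\operatorname{dom}F$. Condition (M1) at $(a,b)$ supplies the sequences required in Lemma 1.2. So it suffices to find $y^*$ with
$$\Theta(x,y^*)+\langle y,y^*\rangle\ge\alpha\qquad\text{and}\qquad\Theta(a,y^*)>-\infty.\tag{1.4}$$

Step 1: We choose $y^*$.

Let $W,\delta,M$ be as in (Q). Let $V$ be the convex hull of $W-(x,0)$ and the two points $(0,0)$ and $(a-x,0)$. Then $V$ is sequentially $\tau\times w$-compact, hence bounded. Its gauge
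$$\gamma(u,v)=\inf\{\theta>0:(u,v)\in\theta V\}\in[0,+\infty]$$
is convex and satisfies $\|\cdot\|\le\rho\gamma$ for some $\rho>0$. By the compactness of $V$, every sequence with $\sup_m\gamma(u_m,v_m)<+\infty$ has a subsequence along which
$$(u_m,v_m)\xrightarrow{\tau\times w}(u,v)\quad\text{and}\quad\gamma(u_m,v_m)\to\theta\ge\gamma(u,v)\tag{1.5}$$
for some $(u,v)$ and $\theta$.

Take $\kappa>0$ with $F\ge-\kappa(1+\|\cdot\|)$. For $k>\kappa\rho$ and $\xi\in Y$ we have
$$F(x+u,\xi+v)+k\gamma(u,v)\ge-\kappa(1+\|x\|+\|\xi\|)+(k-\kappa\rho)\gamma(u,v).\tag{1.6}$$
Hence
$$g(\xi)=\inf_{(u,v)}\{F(x+u,\xi+v)+k\gamma(u,v)\}$$
defines a convex function on $Y$ that never equals $-\infty$. By (Q), $g\le M+k$ on $\delta B_Y$.

Choose $\alpha'>\alpha$ and $\varepsilon>0$ such that $F\ge\alpha'$ on the ball of radius $2\varepsilon$ about $(x,y)$. Let $\|\xi-y\|\le\varepsilon$. If $\|(u,v)\|\le\varepsilon$, the left side of (1.6) is at least $\alpha'$. Otherwise $\gamma(u,v)\ge\varepsilon/\rho$, and the right side is at least $\alpha'$ once $k$ is large, uniformly in such $\xi$ and $(u,v)$. We fix such a $k$. Then $(y,\alpha)$ is not in the closure of $\operatorname{epi}g$.

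Let $Z=Y\times\mathbb R$, so that $Z\not\supset\ell^1$. Put $r_0=M+k+1$. The set $C=\operatorname{epi}g-(0,r_0)$ is a convex neighborhood of $0$ in $Z$. Let $p$ be its gauge, and let $P=\{\psi\in Z^*:\psi\le p\}$. For $z_0=(y,\alpha-r_0)$ and $e=(0,1)$ we have
$$p(z_0)>1,\qquad p(e)=0,\qquad p(-e)>0,$$
the last because $g(0)>-\infty$.

Thus every $\psi\in P$ has $\psi(e)\le0$, some $\psi\in P$ has $\psi(e)<0$, and some $\psi\in P$ has $\psi(z_0)>1$. By convexity, the relatively weak\* open set
$$\{\psi\in P:\psi(z_0)>1,\ \psi(e)<0\}$$
is nonempty. By Lemma 1.3 it contains a regular point $\phi$. We define $y^*$ by
$$\phi(\xi,r)=\mu\,(\langle\xi,y^*\rangle-r),\qquad\mu=-\phi(e)>0.$$
This construction does not involve $(F_n)$.

Step 2: We derive (1.2) from Mosco convergence.

Let $u_0\in\{0,a-x\}$ and $\gamma_0=\gamma(u_0,0)$, so that $\gamma_0\le1$. Suppose that $n_1<n_2<\cdots$, $r\in\mathbb R$, and
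$$x_m\xrightarrow{\tau}x+u_0,\qquad(y_m)\text{ is weakly Cauchy},\qquad F_{n_m}(x_m,y_m)\le r.\tag{1.7}$$
We claim that $q_m=(y_m,\ r+k\gamma_0-r_0)$ satisfies (1.2).

Let $z\in Z$ and $\lambda>\liminf_mp(z-q_m)$. Passing to a subsequence, assume that $p(z-q_m)<\lambda$ for all $m$. Write
$$(z-q_m)/\lambda=(\xi_m,\ r'-r_0),$$
where $r'$ does not depend on $m$ and $(\xi_m)$ is bounded. These points are interior to $C$, so $g(\xi_m)<r'$. With $t=1/(1+\lambda)$ we have $tz=tq_m+(1-t)(z-q_m)/\lambda$. Hence $tz=(\xi,\bar r-r_0)$, where
$$\xi=ty_m+(1-t)\xi_m\ \text{ for every }m,\qquad\bar r=t(r+k\gamma_0)+(1-t)r'.$$

Choose $(u_m,v_m)$ with
$$F(x+u_m,\xi_m+v_m)+k\gamma(u_m,v_m)<r'.$$
By (1.6), the numbers $\gamma(u_m,v_m)$ are bounded. After passing to a further subsequence we may assume (1.5). Now apply (M1) at each of the points $(x+u_m,\xi_m+v_m)$. We obtain indices $j(1)<j(2)<\cdots$ and points $(x_m',y_m')$ such that
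$$\|(x_m',y_m')-(x+u_m,\xi_m+v_m)\|\le\frac1m,\qquad F_{n_{j(m)}}(x_m',y_m')<r'-k\gamma(u_m,v_m).$$

Since $(y_m)$ is weakly Cauchy,
$$ty_{j(m)}+(1-t)\xi_m=\xi+t(y_{j(m)}-y_m)\xrightarrow{w}\xi.$$
Therefore, with $(\bar u,\bar v)=t(u_0,0)+(1-t)(u,v)$,
$$t(x_{j(m)},y_{j(m)})+(1-t)(x_m',y_m')\xrightarrow{\tau\times w}(x+\bar u,\ \xi+\bar v).$$
Condition (M2) and the convexity of $F_{n_{j(m)}}$ give
$$F(x+\bar u,\xi+\bar v)\le tr+(1-t)(r'-k\theta).$$
Also $\gamma(\bar u,\bar v)\le t\gamma_0+(1-t)\theta$. Together these yield $g(\xi)\le\bar r$, that is, $tz\in C$. So $p(z)\le1+\lambda$, which proves the claim.

Step 3: We prove (1.4).

Let $u_0$ and $\gamma_0$ be as in Step 2, and let $\beta>\Theta(x+u_0,y^*)$ be real. By the definition of $\Theta$ and Theorem 0.2, there are $n_1<n_2<\cdots$, points $x_m\xrightarrow{\tau}x+u_0$ and a weakly Cauchy sequence $(y_m)$ with
$$\sup_m\,[F_{n_m}(x_m,y_m)-\langle y_m,y^*\rangle]<\beta.$$
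After finitely many terms are dropped, (1.7) holds with $r=\beta+\lim_m\langle y_m,y^*\rangle$. Step 2 and Lemma 1.4 give
$$\mu(r_0-\beta-k\gamma_0)=\lim_m\phi(q_m)\le1<\phi(z_0)=\mu(\langle y,y^*\rangle-\alpha+r_0).$$
Thus $\beta>\alpha-\langle y,y^*\rangle-k\gamma_0$. Since $\beta$ was arbitrary,
$$\Theta(x+u_0,y^*)\ge\alpha-\langle y,y^*\rangle-k\gamma_0.$$
The choices $u_0=0$ and $u_0=a-x$ give the two parts of (1.4). $\square$

**Corollary 1.6.** *Let $F_n$ $\tau$-Mosco converge to $F$. Then $K_n$ epi/hypo-converges to $K$ in each of the following cases:*

(a) *$Y$ is reflexive;*

(b) *$Y\not\supset\ell^1$, and $F(x_0,\cdot)$ is finite and continuous at $y_0$ for some $(x_0,y_0)$;*

(c) *$Y\not\supset\ell^1$, $B_X$ is sequentially $\tau$-compact, and the projection of $\operatorname{dom}F$ on $Y$ has an interior point $y_0$.*

*Proof.* We check (Q). In case (a), take $W=\{x_0\}\times(y_0+B_Y)$ for any $(x_0,y_0)\in\operatorname{dom}F$. In case (b), take $W=\{(x_0,y_0)\}$.

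In case (c) we use the Robinson–Ursescu theorem [16]: a set-valued map between Banach spaces with closed convex graph is open at each point of its graph whose second coordinate is interior to its range. Applied to $(u,r)\mapsto\{v:F(u,v)\le r\}$, it gives $R,M$ such that every $v$ near $y_0$ satisfies $F(u,v)\le M$ for some $u\in RB_X$. Take $W=RB_X\times\{y_0\}$. $\square$

The compactness assumption in (c) holds if $X$ is reflexive and $\tau=w$. It also holds if $X$ has a separable predual and $\tau=w^*$, which is the topology used in [4].

REMARK. That limits of saddle points are saddle points, as in [4, Corollary 1.5], follows directly from $\tau$-Mosco convergence in all Banach spaces. Indeed, $(x_n,y_n^*)$ is a saddle point of $K_n$ exactly when
$$F_n(u,v)\ge F_n(x_n,0)+\langle v,y_n^*\rangle\quad\text{for all }(u,v),$$
and (M1) and (M2) carry this inequality to $\tau\times w^*$-limits. What Theorem 1.5 adds is the existence of *norm* convergent multipliers, as in the next corollary.

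**Corollary 1.7.** *Assume the hypotheses of Theorem 1.5 with $\tau=w$. Suppose also that $\operatorname{dom}F_n\subset A\times Y$ for all $n$, where $A$ is weakly compact. Then for every real $\alpha<\inf_xF(x,0)$ there is a norm convergent sequence $y_n^*\to y^*$ such that*
$$\inf_xK(x,y^*)\ge\liminf_n\,\inf_xK_n(x,y_n^*)>\alpha.$$

*Proof.* By (M1), $\operatorname{dom}F\subset A\times Y$. Consider the value functions $\nu_n(y)=\min_{x\in A}F_n(x,y)$ and $\nu(y)=\min_{x\in A}F(x,y)$. They belong to $\mathcal E(Y)$ by weak compactness.

We have $\nu_n\to\nu$ in the sense of Mosco. For (M1), use (M1) for $F_n$ at a minimizer. For (M2), extract weakly convergent subsequences of minimizers. The projection of $W$ on $Y$ shows that $\nu$ is qualified.

Regard $\nu_n$ as a function on $\{0\}\times Y$. Its Lagrangian is $-\nu_n^*=\inf_xK_n(x,\cdot)$, and likewise for $\nu$. Now (1.3), applied at $y=0$ with a number between $\alpha$ and $\nu(0)$, gives $y_n^*\to y^*$ satisfying the second inequality. Lemma 1.1(ii) gives the first. $\square$

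## 2. More on the hypotheses

We now examine the three hypotheses of Theorem 1.5 in turn. In this section $F$ is assumed to be sequentially $\tau\times w$-lsc, which is automatic unless $\tau=w^*$. We say that Mosco convergence *suffices at $F$* if $K_n$ epi/hypo-converges to $K$ whenever $F_n$ $\tau$-Mosco converges to $F$.

By (0.1) and Lemma 1.1(i), condition (E2) implies
$$F(x,y)\le\sup_{y^*}\{\Theta(x,y^*)+\langle y,y^*\rangle\}\quad\text{for all }(x,y).\tag{2.1}$$
Each counterexample below violates (2.1).

**Theorem 2.1.** *Suppose that $Y$ contains a copy of $\ell^1$ and that $F$ is qualified. Then there is a sequence $\tau$-Mosco converging to $F$, no subsequence of which satisfies (E2). Consequently, Mosco convergence suffices at a given qualified $F$ if and only if $Y\not\supset\ell^1$.*

*Proof.* We start with a standard construction (compare [15]). Let $(e_n)\subset B_Y$ be equivalent to the basis of $\ell^1$, and let $r_n$ be the Rademacher functions. Since $L^\infty[0,1]$ is injective, the map $e_n\mapsto r_n$ extends to a bounded operator $T:Y\to L^\infty[0,1]$. Put $e_n^*(y)=\int_0^1r_n\,Ty$, so that $e_n^*(e_m)=\delta_{nm}$.

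Weakly convergent sequences in $L^\infty[0,1]$ converge in the norm of $L^2$. This follows from dominated convergence once $L^\infty$ is represented as a space of continuous functions. Hence
$$e_n^*(y_n)\to0\quad\text{for every weakly convergent sequence }(y_n).\tag{2.2}$$

Let $W,\delta,M$ be as in (Q). Since $W$ is bounded, $\inf_WF>-\infty$. Choose $R>0$ with $M-R\delta/2<\inf_WF$, and set
$$F_n(x,y)=F(x,y)+R\,e_n^*(y).$$
By (2.2), $F_n$ $\tau$-Mosco converges to $F$.

Let $J\subset\mathbb N$ be infinite, and compute $\Theta$ for $(F_n)_{n\in J}$. Choose $(u_n^\pm,v_n^\pm)\in W$ with $F(u_n^\pm,v_n^\pm\pm\delta e_n)\le M$. Both sequences converge in $\tau\times w$ along some infinite $J'\subset J$. Let $(\bar u,\bar v)\in W$ be the midpoint of their limits.

Given $y^*$, choose $n_0<n_1<\cdots$ in $J'$ such that $\langle e_{n_k},y^*\rangle$ converges. Put
$$x_k=\tfrac12(u_{n_k}^-+u_{n_{k-1}}^+),\qquad y_k=\tfrac12(v_{n_k}^-+v_{n_{k-1}}^+)+\tfrac\delta2(e_{n_{k-1}}-e_{n_k}).$$
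Then $F(x_k,y_k)\le M$, $x_k\xrightarrow{\tau}\bar u$ and $\langle y_k,y^*\rangle\to\langle\bar v,y^*\rangle$. By (2.2), $e_{n_k}^*(y_k)\to-\delta/2$. Thus
$$\Theta(\bar u,y^*)+\langle\bar v,y^*\rangle\le M-R\delta/2<F(\bar u,\bar v)$$
for every $y^*$, and (2.1) fails. The last assertion now follows from Theorem 1.5. $\square$

The next two theorems concern the qualification. Both use the following construction.

**Lemma 2.2.** *Let $F(0,0)=0$, and let $(z_m)$ be a bounded sequence in $Y$ with the following property. Whenever $m_1<m_2<\cdots$, $t_k\in[0,1]$, $t_k\to t$, $(u_k,v_k,r_k)\in\operatorname{epi}F$, and, for a fixed sign, the points*
$$t_k(0,\pm z_{m_k},-1)+(1-t_k)(u_k,v_k,r_k)\tag{2.3}$$
*converge in $(X,\tau)\times(Y,w)\times\mathbb R$, we have $t=0$. Then Mosco convergence does not suffice at $F$.*

*Proof.* Let $\operatorname{epi}F_{2m}$ be the closed convex hull of $\operatorname{epi}F$ and $(0,z_m,-1)$. Define $F_{2m-1}$ in the same way with $-z_m$. Each $F_n$ has a continuous affine minorant, so it belongs to $\mathcal E(X\times Y)$. Since $F_n\le F$, (M1) holds.

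Let $(x_n,y_n)\to(x,y)$ in $\tau\times w$, and let $r>\liminf_nF_n(x_n,y_n)$ be real. Then $(x,y,r)$ is the limit of a sequence of the form (2.3) with $(t_k)$ convergent. By hypothesis $t_k\to0$, so $(u_k,v_k,r_k)$ has the same limit. Hence $F(x,y)\le r$, and (M2) holds.

Finally, for each $y^*$ and $m$, one of the numbers $-1\mp\langle z_m,y^*\rangle$ is at most $-1$. So $\Theta(0,\cdot)\le-1$, and (2.1) fails at $(0,0)$. $\square$

**Theorem 2.3.** *Let $X$ be any Banach space. Mosco convergence suffices at every $F$ if and only if $Y$ is reflexive.*

*Proof.* One direction is Corollary 1.6(a). If $Y$ is not reflexive, it contains a bounded sequence $(z_m)$ with no weakly convergent subsequence. Let $F$ be the indicator function of $\{(0,0)\}$. Convergence in (2.3) then implies that $t_kz_{m_k}$ converges weakly, which forces $t=0$. Lemma 2.2 applies. $\square$

Recall that a Banach space has the *Schur property* if its weakly convergent sequences converge in norm. The next theorem applies to $Y=c_0$, and to $Y=C(S)$ with $S$ countable and compact.

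**Theorem 2.4.** *Suppose that $B_X$ is sequentially $\tau$-compact, that $Y$ is separable, and that $Y^*$ has the Schur property. Then Mosco convergence suffices at $F$ if and only if $F$ is qualified.*

*Proof.* If $Y$ contained $\ell^1$, the functionals $e_n^*$ in the proof of Theorem 2.1 would be weakly null, being the image of an orthonormal sequence under a bounded operator. As $\|e_n^*\|\ge1$, this contradicts the Schur property. So $Y\not\supset\ell^1$, and Theorem 1.5 gives one direction.

Suppose that $F$ is not qualified. After a translation and the addition of a constant, we may assume that $F(0,0)=0$. The set
$$A=\{v\in Y:F(u,v)\le1\text{ for some }u\in B_X\}$$
is closed and convex, and it contains $0$. Let $(d_i)$ be dense in $B_Y$, and let $D_n=\operatorname{conv}\{\pm d_1,\dots,\pm d_n\}$.

The closed convex set $A+D_n$ does not contain $n^{-1}B_Y$, since otherwise (Q) would hold with $W=B_X\times D_n$. By separation, there is $\psi_n\in Y^*$ with $\|\psi_n\|=1$ and $\psi_n\le1/n$ on $A+D_n$. In particular $\psi_n\xrightarrow{w^*}0$. If $(u,v,r)\in\operatorname{epi}F$, convexity shows that $v/\max\{1,\|u\|,r\}\in A$. Hence
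$$\psi_n(v)\le n^{-1}\max\{1,\|u\|,r\}.\tag{2.4}$$

No subsequence of $(\psi_n)$ is weakly Cauchy, because by the Schur property it would converge in norm, necessarily to $0$. So some subsequence $(\psi_{n_i})$ is equivalent to the basis of $\ell^1$. There is then $q\in Y^{**}$ with $q(\psi_{n_i})=(-1)^i$. Goldstine's theorem gives a bounded sequence $(z_m)$ in $Y$ with
$$|\psi_{n_i}(z_m)-(-1)^i|\le\tfrac12\quad\text{for }i\le m.$$

Suppose that the points (2.3) converge to $(x,y,r)$. Then $(1-t_k)u_k$ and $(1-t_k)r_k$ are bounded. By (2.4), there is a constant $L$ with $(1-t_k)\psi_n(v_k)\le L/n$ for all $n$ and $k$. For every $i$ of the parity that makes $\pm(-1)^i=-1$, letting $k\to\infty$ gives
$$\psi_{n_i}(y)\le-t/2+L/n_i.$$
Letting $i\to\infty$ gives $t=0$. By Lemma 2.2, Mosco convergence does not suffice at $F$. $\square$

It remains to consider Mosco convergence itself. As in the reflexive theory [3], the converse uses a boundedness condition:
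$$\limsup_nF_n(a_n,b_n)<+\infty\ \text{ for some norm convergent }(a_n)\text{ and some bounded }(b_n).\tag{2.5}$$
This condition follows from (M1).

**Theorem 2.5.** *Suppose that $B_{Y^*}$ is weak\* sequentially compact, as it is when $Y$ is separable or reflexive. If (2.5) holds and $K_n$ epi/hypo-converges to $K$, then $F_n$ $\tau$-Mosco converges to $F$.*

*Proof.* If $x_n\xrightarrow{\tau}x$ and $y_n\xrightarrow{w}y$, then $\Theta(x,y^*)+\langle y,y^*\rangle\le\liminf_nF_n(x_n,y_n)$ for every $y^*$. So (2.1) gives (M2).

Let $a=\lim_na_n$. By (2.1), $\Theta(a,\cdot)\not\equiv-\infty$. Lemma 1.2(i) therefore gives $L$ with $F_n\ge-L(1+\|\cdot\|)$ for large $n$.

Suppose that (M1) fails at $(x,y)$. Then there are a real $\alpha>F(x,y)$, a ball about $(x,y)$ and an infinite set $J$ such that $F_n\ge\alpha$ on this ball for $n\in J$. Hence, for some $\lambda$ and all large $n\in J$,
$$F_n(u,v)\ge\alpha-\lambda\|(u-x,v-y)\|\quad\text{for all }(u,v).$$
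Theorem 0.3 gives a bounded sequence $(x_n^*,y_n^*)$ such that, for these $n$,
$$\overline K_n(u,y_n^*)\ge\alpha+\langle u-x,x_n^*\rangle-\langle y,y_n^*\rangle\quad\text{for all }u.$$

Shrink $J$ so that $y_n^*\xrightarrow{w^*}y^*$ along $J$, and put $y_n^*=y^*$ for $n\notin J$. Let $x^*$ be a weak\* cluster point of $(x_n^*)_{n\in J}$. The definition of $K^+$ gives
$$K^+(u,y^*)\ge\alpha+\langle u-x,x^*\rangle-\langle y,y^*\rangle\quad\text{for all }u.$$
By (E1),
$$\alpha-\langle y,y^*\rangle\le\underline K(x,y^*)\le F(x,y)-\langle y,y^*\rangle,$$
which contradicts the choice of $\alpha$. $\square$

Theorems 1.5 and 2.5 together give the following nonreflexive form of the equivalence in [3].

**Corollary 2.6.** *Let $X$ be any Banach space, let $Y\not\supset\ell^1$ have a weak\* sequentially compact dual ball, and let $F$ be qualified. Then $F_n$ $\tau$-Mosco converges to $F$ if and only if (2.5) holds and $K_n$ epi/hypo-converges to $K$.*

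## 3. Applications

In this section $\tau=w$ and $X$ is an arbitrary Banach space.

#### Composite problems

Let $D:X\to Y$ be bounded and linear. Suppose that $f_n\to f$ in $\mathcal E(X)$ and $h_n\to h$ in $\mathcal E(Y)$, both in the sense of Mosco. For the problem of minimizing $f_n(x)+h_n(Dx)$ we use
$$F_n(x,y)=f_n(x)+h_n(Dx+y),$$
and we define $F$ from $f$ and $h$ in the same way. With the convention $\infty-\infty=+\infty$,
$$\overline K_n(x,y^*)=f_n(x)+\langle Dx,y^*\rangle-h_n^*(y^*).$$
Lagrangians of this form occur in the internal approximations of [4, Section 3].

Condition (M2) is immediate. For (M1), choose $x_n\to x$ and $z_n\to Dx+y$ by (M1) for $f_n$ and $h_n$, and put $y_n=z_n-Dx_n$. By Corollary 1.6, the Lagrangians epi/hypo-converge if $Y$ is reflexive. They also do so if $Y\not\supset\ell^1$ and $h$ is finite and continuous at one point. The functions $h_n$ need not have any point of continuity.

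#### Convex programming

Let $f\in\mathcal E(X)$, and let $g_1,g_2,\dots$ be continuous convex functions on $X$. We minimize $f$ subject to $g_i\le0$ for all $i$, and we assume that $\sup_ig_i(x_0)<0$ for some $x_0\in\operatorname{dom}f$. As perturbation space we take $Y=c$, the space of convergent sequences, and we set
$$F(x,y)=\begin{cases}f(x)&\text{if }g_i(x)\le y_i\text{ for all }i,\\+\infty&\text{otherwise.}\end{cases}$$
Let $F_n$ keep only the constraints with $i$ in a finite set $I_n$, where each $i$ belongs to all but finitely many $I_n$.

Since $F_n\le F$, (M1) holds. The weak lower semicontinuity of $f$ and the $g_i$ gives (M2). The function $F(x_0,\cdot)$ is constant near $0$. Hence Corollary 1.6(b) gives the epi/hypo-convergence of the Lagrangians.

Slice convergence can fail here even for a linear program in one variable. Take $X=\mathbb R$, $f(x)=x$, $g_i(x)=-x-1/i$ and $I_n=\{1,\dots,n\}$. The functional $\ell(y)=\lim_iy_i$ satisfies $F^*(0,-\ell)=0$. On the other hand, if $F_n^*(x^*,y^*)<+\infty$, then $y^*$ is a linear combination of the first $n$ coordinate functionals, so $\|y^*+\ell\|\ge1$. By Theorem 0.1, $F_n$ does not slice converge to $F$.

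In this example $F_n$ increases pointwise to $F$. So monotonicity does not supply slice convergence, contrary to [4, Proposition 2.2]; the corresponding phenomenon for nested sets is due to Borwein and Lewis [7]. The example therefore falls outside Bagh's theorem, while Theorem 1.5 applies to it.
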